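\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\eps}{\epsilon}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\opt}{\textsc{Opt}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Fair Clustering via Smallest Heavy Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much work does it take to round a fractional clustering so that every group stays well represented? Abbasi, Bhaskara and Venkatasubramanian showed that $k/(1-\eps)$ centers suffice to keep each group's average distance within $2/\eps$ times the value of the fair $k$-median linear program. Their proof filters points by fractional cost and then packs disjoint balls.

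We prove the same theorem with a single rule: find the smallest ball that still holds mass $1-\eps$, open its center, and empty it. There is no filtering and no packing argument. The same rule gives their two facility location guarantees, and reduces the capacitated rounding to one loop and one application of Hall's theorem. Our capacity bound matches their $(1+\eps)U$ whenever $\eps U\ge1$. For $\eps U<1$ we show that their stated bound cannot be achieved unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A set of centers can serve a population well on average while leaving one group far from all of them. Abbasi, Bhaskara and Venkatasubramanian~\cite{ABV} address this by minimizing the largest average distance of any group. Their main algorithmic result is a bicriteria rounding of the natural linear program (LP) for this objective. They go on to treat facility location, with and without capacities.

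It helps to think of a fractional solution as a budget of $k$ units spread over the metric space. Suppose that a center costs $1-\eps$ units and is paid for out of a ball around it. Then we cannot buy more than $k/(1-\eps)$ centers. If we always draw on the smallest ball that can pay, then a point whose own ball could have paid loses its funds only to a nearby center. These two observations carry the proof.

\subsection{Our contributions}

We first prove the bicriteria theorem of~\cite{ABV}, with the same constants, from the rule above (Theorem~\ref{thm:main}). The rule reads only the opening variables of the LP. It does not rank points by connection cost or discard nearby points. Its balls may overlap, so there is no separation or disjointness to establish. The filtering proof was already short, and the saving over its most economical form is modest: the packing step disappears, while one triangle inequality and one Markov-type estimate remain.

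The saving is larger for facility location. In~\cite{ABV}, the uncapacitated result is imported from~\cite{STA}. The capacitated result needs a separate algorithm, which filters the solution, rounds up the large openings, repeatedly opens batches of facilities and reroutes demand, rescales, and computes a matching. We obtain both results from one short lemma and a matching, without ever modifying the fractional assignment (Theorems~\ref{thm:ufl} and~\ref{thm:cfl}).

Finally, the capacitated statement in~\cite{ABV} needs a correction for small capacities, which Proposition~\ref{prop:hard} justifies. No other proof depends on that proposition.

\subsection{Related Work}

The objective was also proposed by Ghadiri, Samadi and Vempala~\cite{GSaV}. The proof in~\cite{ABV} uses the filtering method of Lin and Vitter~\cite{LV}, in the form given by Charikar et al.~\cite{CGTS}. Makarychev and Vakilian~\cite{MV} extended it to all powers of the distance. Ghadiri, Singh and Vempala~\cite{GSiV} used iterative rounding to obtain a different tradeoff, with $k+m$ centers for $m$ groups.

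The rule we use is not new. It is a weighted variant of the Greedy Capture algorithm of Chen et al.~\cite{CFLM}, which Ebadian and Micha~\cite{EM} also run on fractional weights. Chan, Dinitz and Gupta~\cite{CDG} and Jung, Kannan and Lutz~\cite{JKL} showed how to serve every point within twice the radius of its smallest heavy ball. Their argument selects disjoint balls, and combined with Markov's inequality it is the shortest earlier route to Theorem~\ref{thm:main} that we know. What we add is the use of the capture rule as a common rounding for all three theorems of~\cite{ABV}.

For facility location, opening a cheapest site, bounding distances by three hops, and finishing with a matching are ideas of Shmoys, Tardos and Aardal~\cite{STA}. Abandoning a small fraction of each client's demand is done in~\cite{ABV}. Without groups, Grover et al.~\cite{GGKP} obtained an $O(1/\eps)$-approximation with capacity violation $1+\eps$ from the natural LP.

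\section{Fair Clustering}

Let $X$ be a finite set in a metric space with distance $d$, partitioned into groups $X_1,\dots,X_m$. Several points may share a location. We write $d(u,S)=\min_{s\in S}d(u,s)$.

\begin{defn}[Fair $k$-median~\cite{ABV}]
The goal is to choose a set $S\subseteq X$ of at most $k$ centers that minimizes
\[ \max_i \frac{1}{|X_i|}\sum_{u\in X_i}d(u,S). \]
\end{defn}

This is the \emph{AbsError} objective. The \emph{RelError} objective divides the total distance of $X_i$ by the optimal $k$-median cost $\vartheta_i>0$ of that group, instead of by $|X_i|$.

The \emph{ball} $B(u,r)$ consists of the candidate centers at distance at most $r$ from $u\in X$. Given weights $w$, the \emph{mass} of a set $A$ is $w(A)=\sum_{v\in A}w_v$.

\section{Approximation algorithms for fair $k$-clustering}

\subsection{Rounding for AbsError-Fair clustering}

The LP of~\cite{ABV} has a variable $y_v$ for opening $v$ and a variable $z_{uv}$ for assigning $u$ to $v$. With the abbreviation $R_u=\sum_v d(u,v)z_{uv}$, it minimizes $\lambda$ subject to
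\begin{align}
&\sum_v z_{uv}=1,\qquad 0\le z_{uv}\le y_v\le 1 &&\text{for all } u,v, \label{eq:assign}\\
&\frac{1}{|X_i|}\sum_{u\in X_i}R_u\le\lambda &&\text{for all } i, \label{eq:group}\\
&\sum_v y_v\le k. \label{eq:budget}
\end{align}

\begin{thm}[\cite{ABV}]\label{thm:main}
Let $(z,y,\lambda)$ satisfy \eqref{eq:assign}--\eqref{eq:budget} and let $0<\eps<1$. In polynomial time we can find an integral solution that opens at most $k/(1-\eps)$ centers and satisfies \eqref{eq:assign} and~\eqref{eq:group} with objective value at most $2\lambda/\eps$. Moreover, its set of centers $S$ satisfies
\begin{equation}\label{eq:faithful}
d(u,S)\le 2R_u/\eps \qquad\text{for every } u\in X.
\end{equation}
\end{thm}

In the terminology of~\cite{ABV}, inequality~\eqref{eq:faithful} says that the rounding is \emph{faithful}. We use Algorithm~\ref{alg:kmed} and assign each point to its nearest center. Each round sets a positive weight to zero and needs to examine only $|X|^2$ balls, so the running time is polynomial.

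\begin{algorithm}[ht]
\caption{Smallest-Ball$(y,\eps)$}\label{alg:kmed}
\begin{algorithmic}[1]
\State $w\gets y$, $S\gets\emptyset$
\While{some ball has $w$-mass at least $1-\eps$}
\State Take such a ball of smallest radius, add its center to $S$, and set $w$ to zero on it
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round removes mass at least $1-\eps$, so $|S|\le k/(1-\eps)$.

Fix $u$, and let $r$ be the least radius with $y(B(u,r))\ge1-\eps$; it exists because $y(X)\ge1$. The loop cannot stop while $B(u,r)$ is untouched. The first chosen ball that meets $B(u,r)$ has radius at most $r$, since $B(u,r)$ could have been chosen in that round. Hence $d(u,S)\le2r$.

The points strictly closer to $u$ than $r$ have $y$-mass less than $1-\eps$. As $z_{uv}\le y_v$, more than $\eps$ of the assignment of $u$ travels distance at least $r$. Therefore
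\[ R_u\ \ge\ \eps r\ \ge\ \eps\, d(u,S)/2. \]
This is~\eqref{eq:faithful}, and averaging it over a group gives the bound $2\lambda/\eps$.
\end{proof}

\begin{remark}[Other powers of the distance]
The same reasoning gives $\sum_v d(u,v)^pz_{uv}\ge\eps\,(d(u,S)/2)^p$ for every $p\ge1$, with the same set $S$. For $k$-means the factor is thus $4/\eps$. A remark in~\cite{ABV} suggests that $2/\eps$ carries over to squared distances; we do not claim this.
\end{remark}

\subsection{Rounding for RelError-Fair clustering}

Following~\cite{ABV}, suppose we have estimates $A_i$ with $\vartheta_i\le A_i\le\rho\vartheta_i$. A polynomial-time $3$-approximation for $k$-median~\cite{LS} supplies them with $\rho=3$.

\begin{corr}
In polynomial time we can find at most $k/(1-\eps)$ centers whose RelError objective is at most $2\rho/\eps$ times the optimum $\opt$ for $k$ centers.
\end{corr}

\begin{proof}
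Replace~\eqref{eq:group} by $\sum_{u\in X_i}R_u\le\lambda A_i$ and solve the LP. Since $A_i\ge\vartheta_i$, its value is $\lambda\le\opt$. The proof of~\eqref{eq:faithful} did not use~\eqref{eq:group}, so
\[ \sum_{u\in X_i}d(u,S)\le(2/\eps)\lambda A_i\le(2\rho/\eps)\,\opt\cdot\vartheta_i. \qedhere \]
\end{proof}

\section{Facility Location}

The points of $X$ are now clients. The candidate centers form a finite set $\calL$ of \emph{sites} in the same metric space, and opening site $v$ costs $f_v\ge0$.

\begin{defn}[Fair facility location~\cite{ABV}]
The goal is to choose $S\subseteq\calL$ and an assignment $g:X\to S$ that minimize
\[ \max_i\frac{1}{|X_i|}\sum_{u\in X_i}d(u,g(u))+\frac{1}{|X|}\sum_{v\in S}f_v. \]
\end{defn}

The LP relaxation minimizes $\lambda+\frac{1}{|X|}\sum_v f_vy_v$ subject to \eqref{eq:assign} and~\eqref{eq:group}. We round it with the same loop, using a threshold $0<\tau\le1/4$. Each round now takes only as many sites as it needs, and opens the cheapest of them.

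\begin{algorithm}[ht]
\caption{Smallest-Ball-Bundles$(y,\tau)$}\label{alg:fl}
\begin{algorithmic}[1]
\State Mark every site as unclaimed
\While{the unclaimed sites of some ball have $y$-mass at least $\tau$}
\State Take such a ball of smallest radius
\State Claim an inclusion-minimal set $P$ of its unclaimed sites with $y(P)\ge\tau$
\State Open a cheapest site $s_P$ of $P$
\EndWhile
\end{algorithmic}
\end{algorithm}

The sets $P$ are disjoint by construction, and we call them \emph{bundles}. Say that $P$ is \emph{near} a client $u$ if $d(u,s_P)\le R_u/\tau$.

\begin{lemma}\label{lem:bundles}
If $(z,y)$ satisfies~\eqref{eq:assign}, then:
\begin{enumerate}
\item[(a)] the opened sites cost at most $\frac1\tau\sum_v f_vy_v$;
\item[(b)] every bundle has $y(P)\le1$;
\item[(c)] every client $u$ has $\sum_{P\text{ near }u}\sum_{v\in P}z_{uv}>1-4\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sum $\tau f_{s_P}\le\sum_{v\in P}f_vy_v$ over the bundles. For (b), a bundle is either a single site or the union of two proper subsets, each of mass less than $\tau$ by minimality.

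For (c), put $r=R_u/(3\tau)$. By Markov's inequality, $u$ sends at most $3\tau$ outside $B(u,r)$; if $R_u=0$ it sends nothing there. Pause the algorithm at the first moment when the unclaimed mass of $B(u,r)$ is below $\tau$. Since $z_{uv}\le y_v$, client $u$ sends more than $1-4\tau$ to the sites of $B(u,r)$ claimed so far. The bundles containing these sites came from balls of radius at most $r$, because $B(u,r)$ was available in each earlier round. They therefore lie in $B(u,3r)=B(u,R_u/\tau)$ and are near $u$.
\end{proof}

By~(a) and~\eqref{eq:group}, any assignment of clients to the open sites of near bundles has objective at most $1/\tau$ times the LP value. It remains to find such an assignment.

\begin{thm}[\cite{ABV}]\label{thm:ufl}
Fair facility location has a polynomial-time $4$-approximation.
\end{thm}

\begin{proof}
Round an optimal LP solution with $\tau=1/4$. By~(c), every client has a near bundle.
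\end{proof}

\subsection{Keeping the load of each facility small}

Now suppose that each site may serve at most $U$ clients, where $U$ is a positive integer. We assume the instance is feasible and write $\opt$ for its optimum. The LP gains the constraints
\begin{equation}\label{eq:cap}
\sum_u z_{uv}\le Uy_v\qquad\text{for all } v\in\calL.
\end{equation}

\begin{thm}\label{thm:cfl}
For every $\eps>0$, we can find in polynomial time a solution of objective at most $(4+8/\eps)\,\opt$ in which no site serves more than $\max\{(1+\eps)U,\ U+1\}$ clients.
\end{thm}

\begin{proof}
Round an optimal LP solution with $1/\tau=4+8/\eps$, so that $1-4\tau=1/(1+\eps/2)$. For a set $A$ of clients, let $N(A)$ be the set of bundles near some member of $A$. By (c), \eqref{eq:cap} and~(b),
\[ \frac{|A|}{1+\eps/2}\ \le\ \sum_{P\in N(A)}\sum_{v\in P}\sum_{u\in A}z_{uv}\ \le\ U\sum_{P\in N(A)}y(P)\ \le\ U\,|N(A)|. \]
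Thus $|A|\le K|N(A)|$ for $K=U+\lceil\eps U/2\rceil$. By Hall's theorem, applied with $K$ copies of each bundle, the clients can be assigned to near bundles with at most $K$ clients per bundle. A maximum flow finds such an assignment. Finally, $\lceil x/2\rceil\le\max\{x,1\}$ for all $x>0$.
\end{proof}

\paragraph{Small capacities.}
When $\eps U\ge1$, Theorem~\ref{thm:cfl} is the capacitated theorem of~\cite{ABV} with an explicit constant. That paper states the load bound $(1+\eps)U$ for all $U$, but its final matching step also rounds loads up to integers. When $\eps U<1$, the stated bound allows no violation at all, and the next proposition rules this out. Indexing groups by cliques and colors is borrowed from the hardness proof for vector scheduling of Chekuri and Khanna~\cite{CK}.

\begin{prop}\label{prop:hard}
Fix positive integers $U$ and $c$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a solution with loads at most $U$ and objective at most $c\cdot\opt$, even when all opening costs are zero.
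\end{prop}

\begin{proof}
Suppose such an algorithm exists, and put $L=cU$ and $b=L^2+1$. Given an $n$-vertex graph $G$ and a number of colors $q\le n$, we build an instance of polynomial size on a tree metric.

Each vertex $x$ of $G$ gets a \emph{root} with $q$ paths of unit edges attached, called \emph{legs}, one per color. Each leg has a \emph{block} of $L$ consecutive nodes for every $b$-clique containing $x$, followed by one last node, its \emph{tip}. A root holds $bU$ clients and $b-1$ sites. A block node holds $U$ clients and one site, and a tip holds one site only. All roots are joined to an empty hub by edges of length $L$.

The clients of each root form a group. For each $b$-clique $Q$, color $a$ and position $j\le L$, the group $(Q,a,j)$ consists of the clients at position $j$ in the $b$ blocks for $Q$ on legs of color $a$. Every group has $bU$ clients, so we may compare total distances instead of averages.

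Suppose $G$ has a proper $q$-coloring. For each vertex, take the leg of its color, and move $U$ root clients and all clients of that leg one step outward. A clique uses each color at most once, so each group travels at most $U$ in total. The algorithm therefore returns an assignment in which each group travels at most $L$.

Conversely, take any assignment with loads at most $U$ in which each group travels at most $L$. No client crosses the hub. The root of $x$ cannot serve all its clients, so one of its legs serves more clients than it contains. Give $x$ the color of that leg. Consider a block on this leg, and let $T$ be the part of the leg beyond the block. No block node serves more clients than it contains, so $T$ does serve more than it contains. Some client thus enters $T$ from outside. It travels at most $L$, so it starts in the block. Hence every block on the leg has a client who travels at least $1$. If a $b$-clique $Q$ were entirely of color $a$, the $L$ groups $(Q,a,j)$ would together travel at least $b>L^2$, which is impossible.

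Trying $q=1,\dots,n$, we can therefore split $G$ into at most $\chi(G)$ classes, none containing a $b$-clique. By the Erd\H{o}s--Szekeres bound~\cite{ES}, a $t$-vertex graph with no $b$-clique has an independent set of size $\lfloor t^{1/b}\rfloor$, and the standard proof finds one in polynomial time. Removing such sets repeatedly colors each class with $O(n^{1-1/b})$ colors. This approximates $\chi(G)$ within $O(n^{1-1/b})$. Zuckerman~\cite{Z} proved that approximating $\chi(G)$ within $n^{1-\delta}$ is NP-hard for every fixed $\delta>0$.
\end{proof}

\section{Conclusion}

Repeatedly spending the mass of a smallest heavy ball gives the bicriteria theorem for fair $k$-median directly. With a smaller threshold it also gives both facility location guarantees. Our capacitated proof relies on the sites of a bundle being interchangeable, and we leave open whether an equally short argument can handle capacities that vary from site to site.

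\end{document}
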